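# Radial-Type Error Bounds for Semidefinite Feasibility Problems: A Short Proof and Sharper Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and elementary proof of the radial-type Hölder error bounds that Nishijima, Li, and Lourenço obtained for semidefinite feasibility problems without constraint qualifications. The proof rests on one inequality, valid for every symmetric matrix, which relates the distances to two consecutive faces in a facial reduction chain. After normalization it reads $u_{i+1}\le\sqrt{u_i}$, so no facial residual functions need to be composed. The resulting bound implies both main bounds of those authors with their exact constants, and it replaces their exponentially growing factors by one constant determined by the exposing matrices. On Sturm's family of maximally singular problems, it is tight within a factor of five for every matrix order.

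## 1 Introduction

A *semidefinite feasibility problem* asks for a point of $\mathcal V\cap\mathcal S^n_+$, where $\mathcal V$ is an affine subspace of the space $\mathcal S^n$ of real symmetric matrices and $\mathcal S^n_+$ is the positive semidefinite cone. We assume throughout that this intersection is nonempty. An *error bound* estimates the *forward error* $\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)$ by means of the *backward error*
$$
\mathcal E_{\rm b}(X):=\max\{\operatorname{dist}(X,\mathcal V),\operatorname{dist}(X,\mathcal S^n_+)\}.
$$

For polyhedral systems, the two errors have the same order by Hoffman's theorem [5]. Under Slater's condition, this remains true on bounded sets for convex systems [1, 10]. For general semidefinite systems, Sturm [11] proved a Hölder bound on bounded sets with exponent $2^{-d}$, where $d$ counts the steps of facial reduction [2]. Lourenço [7] and Lindstrom, Lourenço, and Pong [6] extended his approach to other cones through facial residual functions. Explicit estimates for a single reduction step appear in [3, 4].

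Recently, Nishijima, Li, and Lourenço [8] made the constants explicit for any number of steps. Their main results [8, Theorems 3.17 and 3.19] are *radial-type* bounds
$$
\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\sum_{j=0}^{d}\mu_j(\|X\|)\,\mathcal E_{\rm b}(X)^{2^{-j}}\quad\text{for all }X\in\mathcal S^n,
$$
with explicit nondecreasing functions $\mu_j$. Their proof computes a two-term residual function on the span of each face, composes these functions, and estimates the coefficients of the composition by several inductions. This produces factors $6^{d-1}$ and $12^{d-1}$. They show that the bound they test is not asymptotically tight on Sturm's example, and they ask whether their bounds can be improved [8, Sections 4.3 and 6]. We therefore consider the following question: *can a reduction step be estimated in a form that is iterated directly, without creating new terms?*

We answer it affirmatively and make two contributions.

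1. We prove a single-term estimate for one step (Proposition 3.2) and iterate it (Theorem 3.4). Comparing coefficients then gives both main theorems of [8] in full (Theorem 3.5). No result of [8] is used in these proofs. Beyond basic linear algebra and convexity, we need only the existence of a facial reduction chain and Hoffman's theorem, both of which are already required to state the theorems.

2. We show that the new bound is asymptotically tight on Sturm's example (Proposition 4.1).

Section 2 fixes the setting. Section 3 proves the error bounds, Section 4 treats tightness, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We use the inner product $\langle A,B\rangle=\operatorname{tr}(B^\top A)$ and its Frobenius norm $\|\cdot\|$. The relation $A\succeq B$ means $A-B\in\mathcal S^n_+$. The zero matrix is $O$, and $E_{ij}$ are the matrix units. For $A\succeq O$, we let $\lambda^+_{\min}(A)$ be its least positive eigenvalue, with $\lambda^+_{\min}(O)=+\infty$ and $a/(+\infty)=0$.

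For $\mathcal C\subseteq\mathcal S^n$, the sets $\mathcal C^\perp$ and $\mathcal C^*$ consist of the matrices whose inner product with every element of $\mathcal C$ is zero and nonnegative, respectively. If $\mathcal C$ is nonempty, closed, and convex, then $\operatorname{ri}\mathcal C$ is its relative interior and $\Pi_{\mathcal C}$ is the nearest-point map, which is nonexpansive. In particular,
$$
O\in\mathcal C\quad\Longrightarrow\quad\|\Pi_{\mathcal C}(X)\|\le\|X\|\ \text{ and }\ \operatorname{dist}(X,\mathcal C)\le\|X\|. \tag{2.1}
$$

### 2.2 Faces of the positive semidefinite cone

Facial reduction [7, Proposition 5] provides faces $\mathcal S^n_+=\mathcal F_1\supsetneq\dots\supsetneq\mathcal F_{d+1}=:\mathcal F$ and matrices $Z_1,\dots,Z_d$ with
$$
Z_i\in\mathcal F_i^*\cap\mathcal V^\perp,\qquad\|Z_i\|=1,\qquad\mathcal F_{i+1}=\mathcal F_i\cap\{Z_i\}^\perp,
$$
such that $\mathcal F$ is polyhedral or $\mathcal V\cap\operatorname{ri}\mathcal F\ne\emptyset$. As in [8, Section 3], we fix any such chain with $d$ as small as possible. This number, written $d^*$ in [8], is the *distance to the partial polyhedral Slater's condition*. Since each $Z_i$ is a unit vector in $\mathcal V^\perp$, we have $\mathcal V\cap\mathcal S^n_+=\mathcal V\cap\mathcal F$ and
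$$
\langle Z_i,X\rangle\le\min\{\operatorname{dist}(X,\mathcal V),\|X\|\}\quad\text{for all }X\in\mathcal S^n. \tag{2.2}
$$

Each face has the form $\mathcal F_i=\{A\succeq O\mid A=P_iAP_i\}$ for an orthogonal projector $P_i$, starting with $P_1=I$. Indeed, suppose that this holds for $\mathcal F_i$, and put
$$
S_i:=P_iZ_iP_i,\qquad R_i:=\text{the orthogonal projector onto the range of }S_i.
$$
Then $S_i\succeq O$ because $Z_i\in\mathcal F_i^*$. For $A\in\mathcal F_i$, the number $\langle Z_i,A\rangle=\langle S_i,A\rangle$ vanishes exactly when $R_iA=O$. Hence $\mathcal F_{i+1}$ has the required form with $P_{i+1}=P_i-R_i$, and $S_i\neq O$ because $\mathcal F_{i+1}\ne\mathcal F_i$. Setting $\lambda_i:=\lambda^+_{\min}(S_i)$, we obtain
$$
P_i=P_{i+1}+R_i,\qquad P_{i+1}R_i=O,\qquad S_i\succeq\lambda_iR_i. \tag{2.3}
$$

### 2.3 Error bound constants

For intersecting polyhedra $\mathcal C_1,\mathcal C_2\subseteq\mathcal S^n$, let $\eta(\mathcal C_1,\mathcal C_2)$ be the least $\eta\ge0$ such that
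$$
\operatorname{dist}(X,\mathcal C_1\cap\mathcal C_2)\le\eta\max\{\operatorname{dist}(X,\mathcal C_1),\operatorname{dist}(X,\mathcal C_2)\}\quad\text{for all }X\in\mathcal S^n.
$$
It is finite by Hoffman's theorem [5]. We use the same modulus as [8], namely
$$
\kappa(\rho):=\begin{cases}\max\{\eta(\mathcal V,\operatorname{span}\mathcal F),1\}\,\theta(\rho)&\text{if }\mathcal V\cap\operatorname{ri}\mathcal F\ne\emptyset,\\ \eta(\mathcal V,\mathcal F)&\text{if }\mathcal F\text{ is polyhedral},\end{cases}
$$
where
$$
\theta(\rho):=1+2\sup_{\|Y\|\le\rho}\ \inf_{U\in\mathcal V\cap\operatorname{ri}\mathcal F}\frac{\|U-Y\|}{\lambda^+_{\min}(U)}.
$$
If both cases apply, either value may be used.

## 3 Radial-type error bounds from a single recursion

In this section, $X\in\mathcal S^n$ is arbitrary, and we abbreviate
$$
\rho:=\|X\|,\qquad\varepsilon:=\mathcal E_{\rm b}(X),\qquad\delta_i:=\operatorname{dist}(X,\mathcal F_i).
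$$
The argument has three parts. *Section 3.1 reduces the problem to estimating $\delta_{d+1}$. Section 3.2 bounds $\delta_{i+1}$ in terms of $\delta_i$. Section 3.3 iterates this bound and compares the constants with those of [8].*

### 3.1 The facially reduced problem

We use the classical device of taking a convex combination with a Slater point [1, 10]. The statement is that of [8, Theorem 3.6], where the same device is applied to an auxiliary cone.

**Proposition 3.1 (Reduction to the last face).** *We have*
$$
\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\kappa(\rho)\max\{\operatorname{dist}(X,\mathcal V),\delta_{d+1}\}.
$$

*Proof.* For the polyhedral value of $\kappa$, this is the definition of $\eta$. For the other value we have $\kappa\ge1$, so the claim is trivial if $\mathcal F=\{O\}$. Assume that $\mathcal F\neq\{O\}$, and put
$$
\mathcal L:=\mathcal V\cap\operatorname{span}\mathcal F,\qquad e:=\max\{\eta(\mathcal V,\operatorname{span}\mathcal F),1\}\max\{\operatorname{dist}(X,\mathcal V),\delta_{d+1}\}.
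$$
Both $W:=\Pi_{\mathcal L}(X)$ and $\Pi_{\mathcal F}(X)$ lie within distance $e$ of $X$. Their difference belongs to $\operatorname{span}\mathcal F$ and has norm at most $2e$, so $W\succeq W-\Pi_{\mathcal F}(X)\succeq-2eP_{d+1}$.

Every $U\in\mathcal V\cap\operatorname{ri}\mathcal F$ satisfies $U\succeq\lambda^+_{\min}(U)P_{d+1}$. With $\tau:=2e/\lambda^+_{\min}(U)$, the matrix $(W+\tau U)/(1+\tau)$ therefore lies in $\mathcal V\cap\mathcal S^n_+$. Since $U\in\mathcal L$, its distance from $X$ is at most
$$
e+\tau\|U-W\|\le e+\tau\|U-X\|=e\left(1+\frac{2\|U-X\|}{\lambda^+_{\min}(U)}\right).
$$
Taking the infimum over $U$ gives at most $e\,\theta(\rho)$, as required. ∎

### 3.2 A single-term estimate for one facial reduction step

**Proposition 3.2 (Distances to consecutive faces).** *For $i=1,\dots,d$, let $c_i:=2+4/\lambda_i$. Then*
$$
\delta_{i+1}^2\le c_i\,\rho\,\max\{\delta_i,\langle Z_i,X\rangle\}.
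$$

*Proof.* Denote the maximum by $m$, and put
$$
Y:=\Pi_{\mathcal F_i}(X),\qquad t:=\operatorname{dist}(Y,\mathcal F_{i+1}),\qquad P:=P_{i+1},\qquad R:=R_i.
$$
By (2.1), we have $t\le\|Y\|\le\rho$ and $\delta_{i+1}\le\rho$. The triangle inequality gives $\delta_{i+1}-t\le\delta_i\le m$. Hence
$$
\delta_{i+1}^2-t^2=(\delta_{i+1}-t)(\delta_{i+1}+t)\le2\rho m. \tag{3.1}
$$

To bound $t$, note that $PYP\in\mathcal F_{i+1}$. By (2.3), we have $Y-PYP=RY+PYR$, and the two summands are orthogonal. Moreover, $\|PYR\|\le\|RY\|$, and $Y^2\preceq\rho Y$ because $O\preceq Y\preceq\rho I$. Therefore
$$
t^2\le2\|RY\|^2=2\langle R,Y^2\rangle\le2\rho\langle R,Y\rangle\le\frac{2\rho}{\lambda_i}\langle Z_i,Y\rangle, \tag{3.2}
$$
where the last step uses $\lambda_iR\preceq S_i$ and $\langle S_i,Y\rangle=\langle Z_i,Y\rangle$. Finally, $\langle Z_i,Y\rangle\le\langle Z_i,X\rangle+\delta_i\le2m$. Adding (3.1) and (3.2) proves the claim. ∎

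**Remark 3.3 (Relation to earlier one-step estimates).** Inequality (3.2) is a variant of known estimates for positive semidefinite matrices. Versions with an additional linear term appear in [4, Lemma 4.3] and [3, Lemma 3], and [3] also begins by projecting onto the cone. It is a Frobenius-norm analogue of Winter's gentle measurement lemma [12], and the splitting of $Y-PYP$ comes from the standard proof of that lemma; see [9]. What matters here is its combination with (3.1), which covers every $X\in\mathcal S^n$ while keeping a single term on the right-hand side.

### 3.3 Error bounds for the original problem

For $d=0$, Proposition 3.1 already gives the Lipschitz bound $\kappa(\rho)\varepsilon$. From now on, let $d\ge1$ and
$$
q:=2^{-d},\qquad c:=\max_{1\le i\le d}c_i=2+\frac4{\min_i\lambda_i}.
$$

**Theorem 3.4 (Radial-type error bound with one Hölder term).** *For all $X\in\mathcal S^n$,*
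$$
\operatorname{dist}(X,\mathcal F)\le(c\rho)^{1-q}\varepsilon^q, \tag{3.3}
$$
*and consequently*
$$
\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\kappa(\rho)\max\{\operatorname{dist}(X,\mathcal V),\,(c\rho)^{1-q}\varepsilon^q\}. \tag{3.4}
$$

*Proof.* Inequality (3.3) is trivial for $X=O$, so let $\rho>0$. Put $s:=\min\{\varepsilon,\rho\}$. By (2.1) and (2.2), we have $\delta_1\le s$ and $\langle Z_i,X\rangle\le s$ for all $i$, and the numbers
$$
u_i:=\frac{\max\{\delta_i,s\}}{c\rho}
$$
lie in $[0,1]$. Proposition 3.2 gives $\delta_{i+1}/(c\rho)\le\sqrt{u_i}$. Also, $s/(c\rho)\le u_i\le\sqrt{u_i}$. Thus $u_{i+1}\le\sqrt{u_i}$, and so
$$
\frac{\delta_{d+1}}{c\rho}\le u_{d+1}\le u_1^{\,q}\le\Bigl(\frac{\varepsilon}{c\rho}\Bigr)^{q}.
$$
This is (3.3), and (3.4) follows from Proposition 3.1. ∎

It remains to compare constants. With $r_i:=\operatorname{rank}P_i$, the constants of [8] are
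$$
\gamma_i:=\frac{\|S_i\|+1}{\lambda_i}+1,\qquad\alpha_i:=\sqrt{1+2(\gamma_i+1)r_{i+1}+\gamma_i^2},\qquad\beta_i:=\sqrt{2(\gamma_i+1)\sqrt{r_{i+1}}}.
$$
In [8], $\gamma_i$ is written using $Q_i^\top Z_iQ_i$, where the columns of $Q_i$ form an orthonormal basis of the range of $P_i$. That matrix has the same nonzero eigenvalues as $S_i$, so the definitions agree. Let $\alpha:=\max_i\alpha_i$ and $\beta:=\max_i\beta_i$.

**Theorem 3.5 (The bounds of Nishijima, Li, and Lourenço [8, Theorems 3.17 and 3.19]).** *For all $X\in\mathcal S^n$,*
$$
\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\kappa(\rho)\,6^{d-1}\sum_{j=0}^d\alpha^{d-j}\beta^{2-2^{1-j}}\varepsilon^{2^{-j}}\rho^{1-2^{-j}} \tag{3.5}
$$
*and*
$$
\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\kappa(\rho)\,12^{d-1}\alpha_1\cdots\alpha_d\sum_{j=0}^d\varepsilon^{2^{-j}}\rho^{1-2^{-j}}. \tag{3.6}
$$

*Proof.* The definitions give $\alpha_i\ge\gamma_i\ge1$ and $c_i\le4\gamma_i$. Since $S_1=Z_1$ has norm one, we also have $c_1=2\gamma_1$.

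First, suppose that $\mathcal F\ne\{O\}$. Then every $r_{i+1}\ge1$, so $\alpha_i^2\ge\beta_i^2\ge2\gamma_i$. In both bounds, the term $j=0$ contributes at least $\kappa(\rho)\varepsilon$. By (3.4), it suffices to check that the coefficients of the terms $j=d$ are at least $c^{1-q}$, that is,
$$
c^{1-q}\le6^{d-1}(\beta^2)^{1-q}\qquad\text{and}\qquad c^{1-q}\le12^{d-1}\alpha_1\cdots\alpha_d.
$$
For $d=1$, these follow from $c=2\gamma_1\le\beta_1^2\le\alpha_1^2$. For $d\ge2$, they follow from $c\le2\beta^2$ and $1\le c\le4\alpha_1\cdots\alpha_d$.

Next, suppose that $\mathcal F=\{O\}$. Then $\mathcal V$ is a linear subspace disjoint from the compact convex set $\{A\succeq O\mid\operatorname{tr}A=1\}$. Strict separation gives a positive definite matrix in $\mathcal V^\perp$. This matrix exposes $\{O\}$ in one step, so $d=1$ by minimality. Hence $R_1=I$ and $Z_1\succeq\lambda_1I$. For $Y:=\Pi_{\mathcal S^n_+}(X)$, we get
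$$
\lambda_1\|Y\|\le\lambda_1\operatorname{tr}Y\le\langle Z_1,Y\rangle\le\langle Z_1,X\rangle+\delta_1\le2\varepsilon.
$$
Thus $\delta_2=\rho\le\varepsilon+\|Y\|\le\gamma_1\varepsilon\le\alpha_1\varepsilon$. By Proposition 3.1, the term $j=0$ alone bounds the forward error in both (3.5) and (3.6). ∎

**Remark 3.6 (Comparison with the proof in [8]).** Both proofs follow Sturm's plan of descending along a chain of faces. Proposition 3.2, together with (2.3), replaces [8, Lemmas 3.7–3.9 and Proposition 3.10], which use a perturbed Schur complement and the theory of nice cones. The recursion $u_{i+1}\le\sqrt{u_i}$ replaces the composition and the coefficient estimates in [8, Lemma 3.13, Theorem 3.14, and Lemmas 3.15, 3.16, and 3.18].

The intermediate bound of [8, Theorem 3.14] is also recovered. It states that $\delta_{i+1}\le\phi_i$, where
$$
\phi_1=\alpha_1\varepsilon+\beta_1\sqrt{\varepsilon\rho},\qquad\phi_i=(2\alpha_i+1)(\varepsilon+\phi_{i-1})+\beta_i\sqrt{2(\varepsilon+\phi_{i-1})\rho}\quad(i\ge2).
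$$
If $\mathcal F\ne\{O\}$, then $c_1\le\beta_1^2$ and $c_i\le2\beta_i^2$, so Proposition 3.2 gives this by induction, using only the square-root terms. If $\mathcal F=\{O\}$, it follows from $d=1$ and $\delta_2\le\alpha_1\varepsilon$.

## 4 Asymptotic tightness in the case $d=n-1$

In the terminology of [8, Definition 2.4], a family of bounds is *asymptotically tight up to a dimension-free constant* $C_0>0$ if the ratio of the forward error to the bound has lower limit at least $C_0$ along some sequence of infeasible matrices whose orders tend to infinity. For $n\ge3$, consider Sturm's example [11, Example 2] in the ordering of [8, Section 4.3]:
$$
\mathcal V_n:=\{A\in\mathcal S^n\mid A_{nn}=0,\ A_{kk}=A_{1,k+1}\ (k=2,\dots,n-1)\}.
$$
It is known that $d=n-1$ here [8, 11]. A chain of this length is given by $Z_1=E_{nn}$ and
$$
Z_{n+1-k}=\sqrt{2/3}\,\Bigl(E_{kk}-\tfrac12E_{1,k+1}-\tfrac12E_{k+1,1}\Bigr)\qquad(k=n-1,\dots,2).
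$$
The matrix $P_i$ projects onto the first $n+1-i$ coordinates. Hence $\lambda_1=1$ and $\lambda_i=\sqrt{2/3}$ for $i\ge2$, so $c=2+2\sqrt6<6.9$ for every $n$. Moreover, $\mathcal F=\mathbb R_+E_{11}\subseteq\mathcal V_n$, so $\mathcal F$ is the feasible set. With $q=2^{1-n}$, Theorem 3.4 becomes
$$
\operatorname{dist}(X,\mathcal V_n\cap\mathcal S^n_+)\le g_n(X):=(c\|X\|)^{1-q}\,\mathcal E_{\rm b}(X)^q\quad\text{for all }X\in\mathcal S^n. \tag{4.1}
$$

**Proposition 4.1 (Tightness on Sturm's example).** *For every $n\ge3$, there is an infeasible $X\in\mathcal S^n$ with $\mathcal E_{\rm b}(X)\le1$ and $\operatorname{dist}(X,\mathcal V_n\cap\mathcal S^n_+)\ge g_n(X)/5$. In particular, (4.1) is asymptotically tight up to the constant $1/5$.*

*Proof.* We use a rank-one version of Sturm's repeated-squaring construction. Let $t:=1/10$,
$$
x:=(1,t,t^2,t^4,\dots,t^{2^{n-2}})^\top,\qquad X:=xx^\top.
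$$
Then $X\succeq O$ and $X-t^{2^{n-1}}E_{nn}\in\mathcal V_n$, so $\mathcal E_{\rm b}(X)^q\le t$. Also, $c\|X\|\le c/(1-t^2)<7$, which gives $g_n(X)\le7t$. On the other hand, $X_{12}=X_{21}=t$, so $\operatorname{dist}(X,\mathbb R_+E_{11})\ge\sqrt2\,t$. The claim follows from $\sqrt2/7>1/5$. ∎

## 5 Concluding remarks

We derived the radial-type error bounds of [8] from one inequality between the distances to consecutive faces. The proof shows that the factors $6^{d-1}$ and $12^{d-1}$ and the products of the $\alpha_i$ are unnecessary. In (3.3), the length of the chain enters through the exponent, while the constant $c$ depends only on $\min_i\lambda_i$.

Two limitations remain. We have not improved the modulus $\kappa$, and both $\kappa$ and $1/\min_i\lambda_i$ may grow with the dimension. In addition, Proposition 4.1 concerns one family of problems, so it does not assert that the constants are close to optimal for every instance.
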